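# On the Time Complexity of Two-Level Lot-Sizing with Supplier Selection: Under SETH, the Exponent Is the Number of Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how fast the uncapacitated two-level lot-sizing problem with supplier selection (LSS) can be solved exactly for $P$ plants and $T$ periods. For fixed $P$, the known dynamic programs take time of order $T^{P+1}$. We first give a deterministic algorithm that uses $O(P^2(T+1)^P\log^4T)$ arithmetic operations and comparisons, for positive demands and arbitrary costs. We then prove that, for every fixed $P\ge2$ and $\varepsilon>0$, an algorithm with running time $O(T^{P-\varepsilon})$ would refute the Strong Exponential Time Hypothesis (SETH). It would even give an exponential improvement over exhaustive search for the satisfiability of nondeterministic branching programs of polynomial size. The lower bound holds with unit demands, zero variable production costs, stationary holding costs and polynomially bounded integer data. Under SETH, the optimal exponent of the horizon is therefore exactly the number of plants. Finally, we show that LSS is W[2]-hard in the number of plants.

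## 1 Introduction and literature review

We consider one item that can be made at any of $P$ plants and must reach one customer over a horizon of $T\ge2$ periods. Demands are known and positive, and backlogging is not permitted. Stock can be kept at each plant and at the customer. Production has a fixed and a variable cost, while storage and transportation have variable costs only. There are no capacities, and all stocks are zero at both ends of the horizon. Arslan et al. [2015] call the problem of finding a cheapest plan *lot-sizing with supplier selection* (LSS). It models vendor managed inventory and requirements planning with substitute components [Balakrishnan and Geunes, 2000]. It also contains the single-item subproblem of multi-facility supply chain planning [Wu and Golbasi, 2004].

LSS is *NP-hard* when $P$ is part of the input, and polynomial when $P$ is fixed. These two facts leave open how much each additional plant must cost in running time. In this paper, we answer this question under a standard hypothesis. Theorem 3.1 solves LSS with $O(P^2(T+1)^P\log^4T)$ operations. Theorem 4.1 shows that, under SETH, the exponent $P$ cannot be lowered for any $P\ge2$. For instance, the two-plant problem can be solved in nearly quadratic rather than cubic time, and under SETH it cannot be solved in time $O(T^{2-\varepsilon})$. We next review the work that is closest to these results.

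For one plant and one stocking point, the quadratic algorithm of Wagner and Whitin [1958] was improved to $O(T\log T)$ by Federgruen and Tzur [1991], Wagelmans et al. [1992] and Aggarwal and Park [1993]. These papers introduced lower envelopes and Monge matrices to lot-sizing, and we use both ideas. Papadopoulos [2026] applies Monge searching to piecewise-concave production costs. Melo and Wolsey [2010] solve a serial two-level problem, which contains LSS with $P=1$, in time $O(T^2\log T)$. Zhao and Zhang [2020] study the complexity of longer serial systems.

For several plants, Balakrishnan and Geunes [2000] and Arslan et al. [2015] give dynamic programs with running time $O(P(2T)^{P+1})$. To our knowledge, this is the best previous exponent of $T$. Macaron [2005] gives an $O(T^4)$ algorithm for two plants. The hardness proofs of Wu and Golbasi [2004] and Arslan et al. [2015] start from facility location. They use an unbounded number of plants and do not identify the exponent for a given $P$.

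SETH states that there is no $\varepsilon>0$ for which $k$-SAT on $\nu$ variables can be solved in time $O(2^{(1-\varepsilon)\nu})$ for all $k$ [Impagliazzo and Paturi, 2001]. Splitting the variables into groups to obtain polynomial lower bounds is due to Williams [2005]; see also Pătraşcu and Williams [2010]. Basing such bounds on branching programs, which requires a weaker assumption than SETH, is due to Abboud et al. [2016]. Bringmann et al. [2026] obtain tight conditional bounds for bin packing and multi-machine scheduling. The new ingredient of our reduction is a way to store a group of variables in the timing of a plant's setups, and to read it without any auxiliary plant.

In Section 2, we formulate the problem and describe its optimal solutions. In Section 3, we present the algorithm. In Section 4, we prove the lower bounds. Section 5 contains concluding remarks. The proofs of three auxiliary lemmas are in the appendix.

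## 2 Mathematical formulation

We use the notation of Arslan et al. [2015]. For $p\in\mathcal P:=\{1,\dots,P\}$ and $t\in\mathcal T:=\{1,\dots,T\}$, the setup cost is $f_{p,t}$. The unit production, holding and transportation costs are $c_{p,t}$, $h_{p,t}$ and $l_{p,t}$. The customer has unit holding cost $r_t$ and demand $d_t>0$, and we write $d_{ij}=\sum_{t=i}^jd_t$. Define

$$\gamma_{p,t}=c_{p,t}+\sum_{i=t}^Th_{p,i},\qquad \delta_{p,t}=l_{p,t}+\sum_{i=t}^T(r_i-h_{p,i}).$$

Let $x$, $v$ and $y$ be the production, shipment and setup variables. Up to an additive constant, LSS is

$$\min\ \sum_{p\in\mathcal P}\sum_{t\in\mathcal T}(f_{p,t}y_{p,t}+\gamma_{p,t}x_{p,t}+\delta_{p,t}v_{p,t})\tag{1}$$

$$\text{s.t.}\quad\sum_{i\le t}x_{p,i}\ge\sum_{i\le t}v_{p,i},\qquad\sum_{q\in\mathcal P}\sum_{i\le t}v_{q,i}\ge d_{1t}\qquad\forall p\in\mathcal P,\ t\in\mathcal T\tag{2}$$

$$0\le x_{p,t}\le d_{tT}y_{p,t},\qquad v_{p,t}\ge0,\qquad y_{p,t}\in\{0,1\}\qquad\forall p\in\mathcal P,\ t\in\mathcal T,\tag{3}$$

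where (2) holds at equality for $t=T$. We denote the optimal value by OPT. Setups with negative cost can be opened in advance and then treated as free, so we assume that $f\ge0$.

Because there are no capacities, each demand can be routed separately once the setups are chosen.

**Observation 2.1.** For fixed $y$, it is optimal to serve each demand $d_t$ along a single route, at unit price $\min\{\gamma_{p,j}+\delta_{p,i}\mid y_{p,j}=1,\ j\le i\le t\}$.

Let $H^p(j,t)=\min\{\delta_{p,j},\dots,\delta_{p,t}\}$. We give each plant an artificial setup with index 0, defined by

$$f_{p,0}=0,\qquad\gamma_{p,0}=\gamma_{p,1}+\frac{f_{p,1}}{\min_td_t},\qquad H^p(0,t)=H^p(1,t).$$

For $0\le j\le t$, let $\pi_p(j,t)=\gamma_{p,j}+H^p(j,t)$. For a setup vector $\mathbf j\in\{0,\dots,t\}^P$, we write $\mathbf j_{-p}$ for $\mathbf j$ without its $p$-th entry, and we define

$$w_t(\mathbf j)=d_t\min_{p}\pi_p(j_p,t),\qquad\omega_t(\mathbf j_{-p})=\min_{q\ne p}\pi_q(j_q,t).$$

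A minimum over an empty set is $+\infty$.

A *track* of length $t$ is a sequence $\mathbf j(0)=\mathbf 0,\mathbf j(1),\dots,\mathbf j(t)$ with $\mathbf j(k)\in\{0,\dots,k\}^P$, in which consecutive vectors differ in at most one entry. If entry $p$ changes in period $k$, we say that the track *switches* in period $k$, and it pays $f_{p,j_p(k)}$. In every period $k$ it also pays $w_k(\mathbf j(k))$.

**Proposition 2.1.**

*(i) Every track of length $T$ yields a solution of LSS of no greater cost.*

*(ii) There is a track $\mathbf j^*(\cdot)$ of length $T$ and cost* OPT *that switches in period 1 and has the following property. If it switches to $\mathbf j$ in period $k$ and does not switch in periods $k+1,\dots,t$, then*

$$w_t(\mathbf j)=d_t\min_p\{\gamma_{p,j_p}+H^p(k,t)\}.\tag{4}$$

*Proof.* For (i), open the setups that the track enters, and serve each demand along a route that attains $w_t(\mathbf j(t))$. If the artificial setup of plant $p$ is used, then it produces at least $\min_td_t$ units. Replacing it by a real setup in period 1 therefore does not increase the cost.

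For (ii), fix optimal setups. For each plant $p$ and shipping period $i$, select the open setup $j\le i$ with smallest $\gamma_{p,j}$, if there is one, breaking ties in favor of the latest. The selected index is nondecreasing in $i$. For each $i$, select a plant whose selected setup minimizes the delivered price $\gamma_{p,j}+\delta_{p,i}$. Finally, let $i(t)$ be the latest period $i\le t$ with the smallest delivered price, and serve $d_t$ along the route selected for $i(t)$. This plan is optimal by Observation 2.1. It satisfies $i(1)=1$, and $i(t)\in\{i(t-1),t\}$ for $t\ge2$. Let $u_t$ be the unit price it pays for $d_t$.

Let $j_p^*(t)$ be the setup used for the last demand up to period $t$ that plant $p$ serves, and 0 if there is none. This defines a track that switches in period 1. Its entries are nondecreasing, so it pays for each open setup at most once. Moreover, $w_t(\mathbf j^*(t))\le d_tu_t$ for all $t$. By (i), its cost equals OPT and all these inequalities are tight.

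If the track switches in period $k\ge2$, then $d_k$ and $d_{k-1}$ come from different setups, and so $i(k)=k$. This also holds for $k=1$. Hence $i(t)\ge k$ for $t\ge k$, and the right-hand side of (4) is at most $d_tu_t=w_t(\mathbf j)$. It is at least $w_t(\mathbf j)$ because $j_p\le k$ for all $p$. □

A track may enter a setup long after that setup is performed. The next example shows that this freedom is needed.

**Example 2.1.** Let $P=1$, $T=3$, $d=(1,1,1)$, $f=0$, $\gamma=(1,0,9)$ and $\delta=(0,9,0)$. The optimal plan has cost 2. It produces and ships $d_1+d_2$ in period 1, and produces $d_3$ in period 2 for shipment in period 3. Its track enters setup 2 in period 3. Recursion (15) in the December 2015 manuscript of Arslan et al. enters each setup in the period in which it is performed, and returns 3 on this instance.

Allowing late entry does not change the order $T^{P+1}$ of the usual dynamic program. Indeed, the least cost $V(t,\mathbf j)$ of a track of length $t$ that ends in $\mathbf j$ satisfies

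$$V(t,\mathbf j)=w_t(\mathbf j)+\min\Big\{V(t-1,\mathbf j),\ \min_p\Big[f_{p,j_p}+\min_{\mathbf j':\,\mathbf j'_{-p}=\mathbf j_{-p}}V(t-1,\mathbf j')\Big]\Big\}.\tag{5}$$

Late entry is, however, the main obstacle to reducing this order.

## 3 A faster dynamic programming algorithm

In this section we prove the following result.

**Theorem 3.1.** *LSS with positive demands and arbitrary costs can be solved deterministically with $O(P^2(T+1)^P\log^4T)$ arithmetic operations and comparisons.*

The table $V$ is too large to be written down within this bound. When plant $p$ switches, however, its previous setup becomes irrelevant, and the innermost minima of (5) form a table of size only $O(P(T+1)^P)$. We therefore move directly from one switch to the next. We give the recursion in Section 3.1, three subroutines in Section 3.2, and the implementation in Section 3.3.

### 3.1 The recursion

We append a period $T+1$ with arbitrary data, which serves only as an end marker. For $k\le T+1$, $p\in\mathcal P$ and $\mathbf j_{-p}\in\{0,\dots,k-1\}^{P-1}$, the algorithm maintains a number $E_p(k,\mathbf j_{-p})$. When finite, it is an upper bound on the cost of some track of length $k-1$ whose last vector agrees with $\mathbf j_{-p}$ outside entry $p$. Initially $E_p(1,\mathbf 0)=0$, and all other entries are $+\infty$.

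Halve the interval $[1,T+1]$ recursively, and call the resulting intervals *blocks*. A vector $\mathbf j$ is *old* for the block $B=[a,b]$ if $\max_pj_p<a$. It is *recent* for $B$ if $a\le\max_pj_p\le b$. For both kinds we define a value $X_B(\mathbf j)$, which accounts for tracks that switch to $\mathbf j$ during $B$ and stay there through period $b$.

Old vectors are too numerous to be listed for each block. Instead, for each $p$ and each $\mathbf j_{-p}$ with entries below $a$, we store the following function of a real variable $g$:

$$U_{B,p}(\mathbf j_{-p};g)=\min_{k\in B}\Big\{E_p(k,\mathbf j_{-p})+\sum_{t=k}^bd_t\min\{g+H^p(a,t),\ \omega_t(\mathbf j_{-p})\}\Big\}.\tag{6}$$

For old $\mathbf j$ we then define, without tabulating it,

$$X_B(\mathbf j)=\min_p\{f_{p,j_p}+U_{B,p}(\mathbf j_{-p};\gamma_{p,j_p})\}.\tag{7}$$

The values for recent vectors are tabulated. If $B=\{k\}$ and $j_p$ is the only entry of $\mathbf j$ equal to $k$, we set

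$$X_B(\mathbf j)=E_p(k,\mathbf j_{-p})+f_{p,k}+w_k(\mathbf j).\tag{8}$$

If several entries equal $k$, we set $X_B(\mathbf j)=+\infty$. If $B$ and $B'$ are the first and second halves of a block for which $\mathbf j$ is recent, we set

$$X_{B\cup B'}(\mathbf j)=\min\Big\{X_B(\mathbf j)+\sum_{t\in B'}w_t(\mathbf j),\ X_{B'}(\mathbf j)\Big\},\tag{9}$$

where the first term is omitted if $\mathbf j$ has an entry in $B'$.

It remains to define the *transfer* from a first half $B=[a,b]$ to the second half $B'$. For every $k\in B'$, $q\in\mathcal P$ and $\mathbf j_{-q}\in\{0,\dots,b\}^{P-1}$, it replaces $E_q(k,\mathbf j_{-q})$ by the minimum of its current value and of the following quantities, taken over all $j_q\le b$:

$$X_B(\mathbf j)+\sum_{t=b+1}^{k-1}w_t(\mathbf j)\qquad\text{if $\mathbf j$ is recent for $B$},\tag{10}$$

$$X_B(\mathbf j)+\sum_{t=b+1}^{k-1}d_t\min\{\gamma_{q,j_q}+H^q(a,t),\ \omega_t(\mathbf j_{-q})\}\qquad\text{if $\mathbf j$ is old for $B$}.\tag{11}$$

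**Algorithm 1** Solution of LSS.

```
procedure Solve(A)
    if A has more than one period then
        Let B and B' be the first and second halves of A.
        Solve(B).  Transfer from B to B'.  Solve(B').
    end if
    Compute the functions (6) for A.
    Compute X_A on recent vectors by (8) or (9).
end procedure

Solve([1, T+1]) and return the smallest entry of E_1(T+1, ·).
```

The entries $E_p(k,\cdot)$ do not change after the block $\{k\}$ is reached, so (6) and (8) always use final values.

**Proposition 3.1.** *Algorithm 1 returns* OPT.

*Proof.* We first show that the output is at least OPT. We claim that each finite $E_p(k,\mathbf j_{-p})$ is at least the cost of a track as described above, and that each finite $X_{[a,b]}(\mathbf j)$ is at least the cost of a track of length $b$ ending in $\mathbf j$. This follows by induction on the steps of the algorithm. Each of (6)–(11) extends a track by at most one switch and by periods without a switch. No extension is undercharged, because $f\ge0$ and $H^p(a,t)\ge H^p(j,t)$ for $j<a$. Proposition 2.1(i) now applies.

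For the reverse inequality, take the track $\mathbf j^*(\cdot)$ of Proposition 2.1(ii), and let $C(t)$ be the cost of its first $t$ periods. We show that

$$E_q(k,\mathbf j^*_{-q}(k-1))\le C(k-1)\qquad\forall q\in\mathcal P\tag{12}$$

whenever $k$ is a switching period or $k=T+1$. This is clear for $k=1$. Assume it for a period $k$ in which plant $p$ switches, and let $\mathbf j=\mathbf j^*(k)$. Let $k'$ be the next switching period, or $T+1$ if there is none. By (4), for all $a\le k\le t<k'$ and all $q$,

$$d_t\min\{\gamma_{q,j_q}+H^q(a,t),\ \omega_t(\mathbf j_{-q})\}\le w_t(\mathbf j).\tag{13}$$

We claim that $X_B(\mathbf j)\le C(b)$ for every block $B=[a,b]$ with $a\le k\le b<k'$. We use induction on the length of $B$, and distinguish three cases.

- If $\mathbf j$ is old for $B$, take the term $p$ in (7) and the term $k$ in (6), and apply (12) and (13).
- If $\mathbf j$ is recent and $B=\{k\}$, then $j_p$ is the only entry equal to $k$. Apply (8) and (12).
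- Otherwise, use the term of (9) for the half that contains $k$. If this is the first half, the term is present, because all entries of $\mathbf j$ are at most $k$.

Now let $B\ni k$ and $B'\ni k'$ be the halves of the smallest block that contains both periods. By the claim and (13), the transfer from $B$ to $B'$ establishes (12) for $k'$. For $k'=T+1$, we conclude that the output is at most $C(T)=\mathrm{OPT}$. □

### 3.2 Three subroutines

Consider $L\le T+1$ consecutive periods, renumbered $1,\dots,L$, with thresholds $\theta_t\in\mathbb R\cup\{+\infty\}$. For $k\in\{1,\dots,L+1\}$, define

$$S(k,g)=\sum_{t<k}d_t\min\{g,\theta_t\}.$$

Each function $S(k,\cdot)$ is concave. Further,

$$S(k',g)-S(k,g)\ \text{ is nondecreasing in }g\text{ whenever }k\le k'.\tag{14}$$

An *item* $\xi$ has a weight $\alpha_\xi$ and a price $g_\xi$. The following lemmas are proven in 6.1–6.3.

**Lemma 3.1.** *After $O(L\log T)$ preprocessing, the value of $S(k,\cdot)$ at any point, and its slope at any point other than a threshold, can be found in time $O(\log^2T)$. Given $n\le T+1$ items, each with an interval $I_\xi$ of indices, the values $\min\{\alpha_\xi+S(k,g_\xi)\mid k\in I_\xi\}$ for all $k$ can be found in total time $O((n+L)\log^3T)$.*

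**Lemma 3.2.** *Let $e_1,\dots,e_L\in\mathbb R\cup\{+\infty\}$, not all infinite. The function*

$$U(g)=\min_{1\le k\le L}\Big\{e_k+\sum_{t=k}^Ld_t\min\{g,\theta_t\}\Big\}$$

*is concave and piecewise linear with at most $2L$ pieces. These pieces can be found in time $O(L\log T)$.*

The third lemma minimizes over a set of items without scanning it.

**Lemma 3.3.** *Suppose that a nonempty finite set of items is given by an oracle that, for $\beta\in\mathbb R$, returns an item minimizing $\alpha_\xi+\beta g_\xi$, with its weight and price. Let $U$ be a given concave piecewise linear function with $O(L)$ pieces. Then the values*

$$\min_\xi\{\alpha_\xi+U(g_\xi)+S(k,g_\xi)\},\qquad k=1,\dots,L+1,$$

*can be found with $O(L\log T)$ oracle calls and $O(L\log^3T)$ further operations.*

### 3.3 Running time

*Proof of Theorem 3.1.* Let $N=(T+1)^{P-1}$. Terms with infinite value are discarded throughout.

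We begin with two preprocessing steps, which take time $O(PT\log^2T)$. First, we store the minima of $\delta_{p,\cdot}$ over all intervals whose length is a power of two. Then each $H^p(j,t)$ is available in constant time, and each $\omega_t(\mathbf j_{-p})$ in time $O(P)$. Second, for each plant $p$ and block $B$, we store the lower envelope of the lines $\beta\mapsto f_{p,j}+\beta\gamma_{p,j}$ with $j\in B$. The interval $[1,a-1]$ is a union of $O(\log T)$ blocks. Hence $f_{p,j}+\beta\gamma_{p,j}$ can be minimized over $0\le j<a$ in time $O(\log^2T)$.

A block with one period takes time $O(P^2N\log T)$. Consider a block of length $L\ge2$ with halves $B=[a,b]$ and $B'=[b+1,b']$. It has at most $PLN$ recent vectors, and all values of $\omega$ that it needs take time $O(P^2LN)$. We show that the rest of its work, excluding the recursive calls, takes time $O(P^2LN\log^3T)$.

*Step 1: the transfer (10).* Fix $q$ and $\mathbf j_{-q}$. Write $\omega_t=\omega_t(\mathbf j_{-q})$ and $\eta_t=H^q(b+1,t)$. For $t\in B'$ and $j_q\le b$,

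$$\pi_q(j_q,t)=\min\{\pi_q(j_q,b),\ \gamma_{q,j_q}+\eta_t\}.$$

Since $\eta_t$ is nonincreasing, binary search finds $\tau=\tau(j_q)\in[b+1,b'+1]$ such that the first term attains this minimum for $t<\tau$ and the second attains it for $t\ge\tau$. Define

$$S_1(k,g)=\sum_{t=b+1}^{k-1}d_t\min\{g,\omega_t\},\qquad S_2(k,g)=\sum_{t=b+1}^{k-1}d_t\min\{g,\omega_t-\eta_t\},\qquad Z(k)=\sum_{t=b+1}^{k-1}d_t\eta_t.$$

For $k\le\tau$, the sum in (10) equals $S_1(k,\pi_q(j_q,b))$. For $k\ge\tau$, it equals

$$Z(k)+S_2(k,\gamma_{q,j_q})+\big[S_1(\tau,\pi_q(j_q,b))-Z(\tau)-S_2(\tau,\gamma_{q,j_q})\big].$$

The bracket does not depend on $k$, and $Z(k)$ does not depend on $j_q$. Two applications of Lemma 3.1 therefore give the minima of (10) for all $k\in B'$. They take time $O((n+L)\log^3T)$, where $n$ is the number of indices $j_q$ that make $\mathbf j$ recent. For each $q$, these numbers sum to at most $PLN$ over all $\mathbf j_{-q}$. The total is $O(P^2LN\log^3T)$.

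To perform the transfer (11), we substitute (7) and treat each pair $(p,q)$ separately. For fixed $\mathbf j_{-q}$, the sum in (11) equals $\sum_{t=b+1}^{k-1}d_tH^q(a,t)+S(k,\gamma_{q,j_q})$, where $S$ is taken over $B'$ with thresholds $\theta_t=\omega_t(\mathbf j_{-q})-H^q(a,t)$. The first term does not depend on $j_q$.

*Step 2: the transfer (11) for $p=q$.* Fix $\mathbf j_{-q}$. Apply Lemma 3.3 with $U=U_{B,q}(\mathbf j_{-q};\cdot)$, which has $O(L)$ pieces by Lemma 3.2. The items are the indices $j<a$, with weight $f_{q,j}$ and price $\gamma_{q,j}$. The stored envelopes provide the oracle. This takes time $O(L\log^3T)$ for each $\mathbf j_{-q}$, and $O(PLN\log^3T)$ in total.

*Step 3: the transfer (11) for $p\ne q$.* Fix the $P-2$ entries other than $j_p$ and $j_q$. For each $j_q<a$ and each piece $g\mapsto\lambda_0+\lambda_1g$ of $U_{B,p}(\mathbf j_{-p};\cdot)$, form the affine function

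$$(g,\beta)\mapsto\lambda_0+\lambda_1g+\gamma_{q,j_q}\beta.$$

There are $O(LT)$ such functions. A concave piecewise linear function is the minimum of its pieces, so their lower envelope is

$$\min_{j_q<a}\{U_{B,p}(\mathbf j_{-p};g)+\beta\gamma_{q,j_q}\}.\tag{15}$$

We now use a classical result. A set of $n$ affine functions of two variables can be preprocessed deterministically in time $O(n\log n)$, so that a function attaining the minimum at any given point is found in time $O(\log n)$. This is done by a three-dimensional convex hull computation [Preparata and Hong, 1977] followed by planar point location [Kirkpatrick, 1983].

The envelope (15) does not depend on $j_p$, so we build it once. For each $j_p<a$, we then apply Lemma 3.3 with $U=0$. The items are the indices $j_q<a$, with weight $f_{p,j_p}+U_{B,p}(\mathbf j_{-p};\gamma_{p,j_p})$ and price $\gamma_{q,j_q}$. An oracle call is one query of (15) at the point $(\gamma_{p,j_p},\beta)$. The time is $O(LT\log^3T)$ for each choice of the fixed entries, and $O(P^2LN\log^3T)$ in total.

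*Step 4: the tables of $B\cup B'$.* There are at most $PN$ functions (6). After the terms involving $H^p$ are moved into the constants $e_k$ and the thresholds, each is computed by Lemma 3.2. In (9), the sum over $B'$ is the case $k=b'+1$ of Step 1. The value $X_{B'}(\mathbf j)$ is either tabulated or obtained from (7) in time $O(P\log T)$. This step is also within the stated bound.

The lengths of all blocks sum to $O(T\log T)$, which gives the running time. Proposition 3.1 gives correctness. By recording the minimizers we recover an optimal track, and Proposition 2.1(i) converts it into an optimal plan. □

## 4 Lower bounds

We call an instance of LSS *restricted* if $d_t=1$, $c_{p,t}=0$, $h_{p,t}=1$ and $r_t=5T^2$ for all $p$ and $t$, and all setup and transportation costs are integers in $[0,5T^2]$. In this section, the cost of a plan is measured with these original, nonnegative data. Running times refer to a word RAM. On restricted instances with fixed $P$, Algorithm 1 handles only numbers with $O(\log T)$ bits, so its bound holds in this model too.

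A *nondeterministic branching program* is an acyclic digraph with a source and a sink, in which each arc is labeled by a literal or by the constant *true*. It is *satisfiable* if some assignment makes all labels on some source–sink path true. Its *size* is its number of nodes and arcs. A CNF formula is a special case: use one set of parallel arcs for each clause, and place these sets in series.

**Theorem 4.1.** *Fix $P\ge2$ and $0<\varepsilon\le1$. Suppose that restricted instances with $P$ plants can be solved in time $O(T^{P-\varepsilon})$. Then the satisfiability of nondeterministic branching programs with $\nu$ variables and size $\sigma$ can be decided in time $2^{(1-\varepsilon/P)\nu}(\sigma+\nu)^{O(1)}$. In particular, SETH fails.*

We prove this result by way of an intermediate problem.

### 4.1 A chain problem

An instance of the *chain problem* consists of integers $P,D\ge2$ and $n,K\ge1$, nonempty sets $Z_1,\dots,Z_D\subseteq\{0,\dots,n\}$, and functions $\psi_2,\dots,\psi_D:\{-n,\dots,n\}\to\{0,K\}$. The goal is to minimize

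$$\Psi(z)=\sum_{e=P+1}^D(z_e-z_{e-P})^2+\sum_{e=2}^D\psi_e(z_e-z_{e-1})\qquad\text{over }z\in Z_1\times\dots\times Z_D.\tag{16}$$

Let $p(e)\in\mathcal P$ be congruent to $e$ modulo $P$. We represent $z_e$ by the time of one setup of plant $p(e)$. Delaying this setup leaves more demand to earlier setups, which creates negative products of variables. Letting two plants compete for a demand creates a concave function of a difference of variables. Together, these two effects produce (16).

**Proposition 4.1.** *Given an instance of the chain problem, one can construct a restricted instance with $P$ plants and $T=O(D^2Kn)$ periods, and integers $C$ and $\mu>0$, such that the least cost of a plan is $C+\mu\min\Psi$. The construction takes $O(PT)$ arithmetic operations.*

*Proof.* Set $\mu=2K+2$, $R=\mu n$ and $\Gamma=25DR$. Let $\psi_1=0$ and $\chi_e(\Delta)=\psi_e(\Delta)-K\Delta^2$. For each integer $\theta$ with $|\theta|<n$, define

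$$\kappa_{e,\theta}=2\chi_e(\theta)-\chi_e(\theta-1)-\chi_e(\theta+1)\in\{0,\dots,4K\}.$$

The functions $\chi_e(\Delta)$ and $\sum_\theta\kappa_{e,\theta}\min\{\Delta,\theta\}$ have the same second differences on $\{-n,\dots,n\}$. They therefore differ by an affine function with integer coefficients.

*The instance.* The horizon starts with $\Gamma$ periods in which plant 1 ships at no cost. Stages $1,\dots,D$ follow. We let $s_e$ be the first period of stage $e$, and we set $s_e=1$ and $z_e=0$ for $e\le0$. Stage $e$ has three consecutive parts.

1. The *window* consists of $n$ groups of $\mu$ periods. Plant $p(e)$ can ship in all of them, at cost $s_e$. In $2K$ periods of each group, plant $p(e-1)$ can also ship, at cost $s_{e-1}+R$.
2. The *comparison* contains $\kappa_{e,\theta}$ periods for each $\theta$. In these periods, plant $p(e)$ can ship at cost $s_e+\mu\theta$, and plant $p(e-1)$ at cost $s_{e-1}$.
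3. The *tail* consists of $\Gamma$ periods in which plant $p(e)$ can ship at cost $s_e$.

Every plant has a free setup in period 1, which we may assume to be open. Plant $p(e)$ can also set up in the periods $s_e+\mu\zeta$ with $\zeta\in Z_e$, at costs given below. We call these the setups of stage $e$. All other setups and shipments cost $5T^2$.

A window and a comparison together have at most $5R$ periods. Hence

$$\Gamma\le T\le(D+1)\Gamma+5DR\le3D\Gamma.\tag{17}$$

In particular, $T=O(D^2Kn)$. Since $s_e>\Gamma$ for $e\ge1$, the listed transportation costs lie in $[0,2T]$.

*Plans with one setup per stage.* For $z\in\{0,\dots,n\}^D$, consider the plan that opens the free setups and the setup of plant $p(e)$ in period $s_e+\mu z_e$ for each $e$. It serves each demand $d_t$ by the cheapest listed shipment in period $t$. A unit made at plant $p$ in period $j$ and shipped in period $t$ costs $t+(l_{p,t}-j)$. We call $l_{p,t}-j$ the *offer* of plant $p$, where $j$ is its latest open setup up to period $t$. The terms $t$ sum to a constant.

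Consider the first $z_e$ groups of window $e$. There, plant $p(e)$ offers $s_e-s_{e-P}-\mu z_{e-P}\ge\Gamma$. When plant $p(e-1)$ can ship, it offers $R-\mu z_{e-1}\in[0,R]$, which is better. In the remaining groups, plant $p(e)$ offers $-\mu z_e\le0$, which is the best offer. The window thus contributes

$$2z_e(s_e-s_{e-P}-\mu z_{e-P})+2Kz_e(R-\mu z_{e-1})-\mu^2z_e(n-z_e).$$

In a comparison period with parameter $\theta$, the best offer is

$$\min\{\mu\theta-\mu z_e,\ -\mu z_{e-1}\}=\mu\min\{z_e-z_{e-1},\theta\}-\mu z_e.$$

In each tail period it is $-\mu z_e$. Up to quadratic polynomials in single variables, stage $e$ therefore contributes

$$-2\mu z_ez_{e-P}-2K\mu z_ez_{e-1}+\mu\chi_e(z_e-z_{e-1}).$$

The products $z_ez_{e-1}$ cancel. Up to such polynomials, the expression equals $\mu(z_e-z_{e-P})^2+\mu\psi_e(z_e-z_{e-1})$. Consequently, the variable cost of the plan is

$$C_0+\mu\Psi(z)+\sum_{e=1}^D\rho_e(z_e),\tag{18}$$

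where each $\rho_e$ is a quadratic polynomial with integer coefficients and $\rho_e(0)=0$. These coefficients and the integer $C_0$ can be read from the formulas above.

To bound $\rho_e$, compare $z=\mathbf 0$ with a vector whose only nonzero entry is $z_e$. The best offer changes by at most $T$ in each of the at most $R$ periods of window $e$ that precede the delayed setup. It changes by at most $R$ in every other period. The term $\mu\Psi$ changes by at most $\mu(2n^2+2K)\le2R^2\le RT$. Hence $|\rho_e(\zeta)|\le3RT$ for all $\zeta\in\{0,\dots,n\}$.

We now define the cost of the setup of plant $p(e)$ in period $s_e+\mu\zeta$, for $\zeta\in Z_e$, as

$$5RT-\rho_e(\zeta)\in[2RT,\,8RT].$$

The instance is then restricted. By (18), the plan associated with $z\in Z_1\times\dots\times Z_D$ costs $C+\mu\Psi(z)$, where $C=C_0+5DRT$.

*Some optimal plan has this form.* Each of the plans above costs at most $8DRT+3T^2<5T^2$. Take an optimal plan in which every demand follows a single route. It uses no option of cost $5T^2$. It therefore holds no stock at the customer and uses only listed setups and shipments.

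Suppose that it opens two setups of one stage. Close the later one and move its production to the earlier one. This adds at most $RT$ in holding cost and saves at least $2RT$, a contradiction.

Suppose next that it opens no setup of stage $e$. The $\Gamma$ demands in the tail of this stage are then produced at plant $p(e)$ no later than period $s_e-\Gamma$. Serving them from a setup of stage $e$ saves at least $\Gamma^2=25DR\Gamma$. By (17), this setup costs at most $8RT\le24DR\Gamma$, again a contradiction.

The plan thus opens exactly one setup in each stage, which proves the result. □

### 4.2 Reduction from satisfiability

A *guarded digraph* with parameters $P$ and $m$ has a source and a sink, and each of its arcs carries a guard $(p,G)$ with $p\in\mathcal P$ and $G\subseteq\{0,\dots,m-1\}$. A vector $(i_1,\dots,i_P)\in\{0,\dots,m-1\}^P$ *enables* this arc if $i_p\in G$. The digraph is *solvable* if some vector enables all arcs of some source–sink path.

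For every node and every $p$, we add a loop with guard $(p,\{0,\dots,m-1\})$. This does not affect solvability. Let $A$ be the resulting number of arcs.

**Proposition 4.2.** *For $P\ge2$, the solvability of a guarded digraph reduces, in time $mA^{O(1)}$, to a restricted instance of LSS with $P$ plants and $T=O(A^{10}m)$ periods.*

*Proof.* Number the arcs $0,\dots,A-1$ and set $D=A$. Call a source–sink walk *periodic* if it has exactly $D$ arcs and its $e$-th arc is guarded by plant $p(e)$ for each $e$. A simple path can be made periodic by waiting on at most $P-1$ loops before each arc, and then waiting at the sink. There is room for this because $D$ is at least $P$ times the number of nodes. The digraph is thus solvable if and only if some vector enables a periodic walk.

Set $K=A^5$, $M=2A^3$ and $n=Mm$. Let $b_e=1$ for odd $e$ and $b_e=A$ for even $e$. Let $Z_e$ consist of the numbers

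$$Mi+b_e\alpha,\qquad\text{where arc $\alpha$ has a guard $(p(e),G)$ and $i\in G$}.$$

For $e=1$ we also require that $\alpha$ leave the source, and for $e=D$ that it enter the sink. The loops ensure that each $Z_e$ is nonempty. Each element of $Z_e$ determines its *index* $i$ and its arc $\alpha$, because $b_e\alpha<A^2<M$.

The numbers $A\alpha-\alpha'$ with $0\le\alpha,\alpha'<A$ are distinct modulo $M$. Hence the residue of $z_e-z_{e-1}$ modulo $M$ determines the arcs of both $z_e$ and $z_{e-1}$. Set $\psi_e(\Delta)=0$ if $\Delta\equiv b_e\alpha-b_{e-1}\alpha'\pmod M$ for two arcs such that $\alpha$ starts where $\alpha'$ ends. Set $\psi_e(\Delta)=K$ otherwise. We claim that the digraph is solvable if and only if $\min\Psi<K$.

Suppose that $(i_1,\dots,i_P)$ enables a periodic walk $\alpha_1,\dots,\alpha_D$. Take $z_e=Mi_{p(e)}+b_e\alpha_e$. All terms $\psi_e$ vanish, and each of the fewer than $A$ squares in (16) is smaller than $A^4$. Hence $\Psi(z)<K$.

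Conversely, suppose that $\Psi(z)<K$. Then all terms $\psi_e$ vanish, so the arcs of $z_1,\dots,z_D$ form a periodic walk. If $z_e$ and $z_{e-P}$ had different indices, then $(z_e-z_{e-P})^2\ge(M-A^2)^2\ge A^6\ge K$. All variables of plant $p$ therefore have a common index $i_p$, and $(i_1,\dots,i_P)$ enables the walk.

Proposition 4.1 now gives a restricted instance with $T=O(D^2Kn)=O(A^{10}m)$. □

*Proof of Theorem 4.1.* After adding fewer than $P$ unused variables, split the variables into $P$ groups of equal size. Identify the assignments of each group with $\{0,\dots,m-1\}$, where $m=2^{\lceil\nu/P\rceil}$. An arc labeled by a literal of group $p$ receives the guard $(p,G)$, where $G$ is the set of assignments of that group that make the literal true. An arc labeled *true* receives the guard $(1,\{0,\dots,m-1\})$. The guarded digraph is solvable exactly when the program is satisfiable.

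Since $P$ is fixed, Proposition 4.2 gives a restricted instance with $T=O(\sigma^{10}2^{\nu/P})$. As $P-\varepsilon\ge1$, constructing and solving it takes time $2^{(1-\varepsilon/P)\nu}(\sigma+\nu)^{O(1)}$. Applied to $k$-CNF formulas, this saves an exponential factor that does not depend on $k$, contradicting SETH. □

The reduction is also polynomial when $P$ is part of the input, which gives the following result.

**Corollary 4.1.** *LSS is W[2]-hard with parameter $P$, even on restricted instances. Unless the Exponential Time Hypothesis fails, it has no algorithm with running time $F(P)\,T^{o(P)}$ for any computable function $F$.*

*Proof.* Deciding whether a graph with $m$ vertices has a dominating set of size at most $P$ is W[2]-hard [Downey and Fellows, 1999]. Under the Exponential Time Hypothesis, it has no $F(P)\,m^{o(P)}$ algorithm [Chen et al., 2006]. We may assume that $2\le P\le m$. For each vertex $u$, create $P$ parallel arcs with guards $(p,N[u])$, $p\in\mathcal P$, where $N[u]$ is the closed neighborhood of $u$. Place these $m$ sets of arcs in series. The resulting digraph is solvable exactly when the dominating set exists, and Proposition 4.2 gives $T=m^{O(1)}$. □

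**Remark 1.** The optimal plans in Proposition 4.1 hold no stock at the customer. Both lower bounds therefore also hold for the single-item multi-facility problem of Wu and Golbasi [2004], in which such stock is not permitted.

## 5 Conclusion

In this paper, we show that LSS can be solved with $O(P^2(T+1)^P\log^4T)$ operations. For fixed $P$, this improves the known bounds by a factor that is nearly linear in the horizon. We also show that, under SETH, no exponent smaller than $P$ is possible for any fixed $P\ge2$. For $P=1$, the algorithm is already linear in the input size up to logarithmic factors. The lower bound needs only time-varying setup and transportation costs, so stationary demands, production costs and holding costs do not reduce the exponent.

The lower bound is conditional and concerns exact solutions. We have not tried to minimize the power of the logarithm, nor have we tested the algorithm computationally. Our reduction does not cover stationary setup costs, and we leave the exponent of that case open.

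## 6 Appendix

### 6.1 Proof of Lemma 3.1

*Proof.* Build a balanced binary tree on the $L$ periods. At each node, store its periods sorted by $\theta_t$, with the prefix sums of $d_t$ and, over finite thresholds, of $d_t\theta_t$. Merging these lists takes time $O(L\log T)$. The set $\{t\mid t<k\}$ is a union of $O(\log T)$ nodes. In each of them, one binary search separates the periods with $\theta_t\le g$ from the others. This gives the value and the slope of $S(k,\cdot)$ at $g$ in time $O(\log^2T)$.

For the second statement, sort the items by nonincreasing price and build a balanced binary tree on the indices $k$. Assign each item, in this order, to the $O(\log T)$ nodes that partition $I_\xi$. At a given node, consider the matrix with entries $\alpha_\xi+S(k,g_\xi)$, whose rows are the indices of the node and whose columns are its items. By (14), it is a Monge matrix. The row minima of a Monge matrix can be found with a number of entry evaluations that is linear in its number of rows and columns [Aggarwal et al., 1987]. Over all nodes, this gives $O((n+L)\log T)$ evaluations. The answer for $k$ is the least of its row minima in the nodes that contain it. □

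### 6.2 Proof of Lemma 3.2

*Proof.* The function $U$ is a minimum of concave piecewise linear functions, so it is concave and piecewise linear. For $k<k'$ with $e_k$ and $e_{k'}$ finite, the $k$-th term minus the $k'$-th term is nondecreasing in $g$, by (14). The largest minimizing index is therefore nondecreasing in $g$, and it changes at most $L-1$ times. Every other breakpoint of $U$ is one of the $L$ thresholds. Hence $U$ has at most $2L$ pieces.

To compute $U$, split the periods into two halves and recursively compute the corresponding functions $U_1$ and $U_2$. Then

$$U(g)=\min\Big\{U_1(g)+\sum_{t\text{ in the second half}}d_t\min\{g,\theta_t\},\ U_2(g)\Big\}.$$

The three functions on the right have $O(L)$ pieces, and the thresholds can be kept sorted by merging. One sweep computes $U$ and removes redundant breakpoints in time $O(L)$. The recursion has $O(\log T)$ levels. □

### 6.3 Proof of Lemma 3.3

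*Proof.* Write $F(k,\xi)=\alpha_\xi+U(g_\xi)+S(k,g_\xi)$. The finite thresholds and the breakpoints of $U$ partition $\mathbb R$ into $O(L)$ half-open intervals. We call them *cells* and number them from left to right. The cell of an item is the cell that contains its price.

For an index $k$ and a cell $c$, let $\ell_{k,c}$ be the affine function that agrees with $U+S(k,\cdot)$ on $c$. By Lemma 3.1, it can be found in time $O(\log^2T)$. A *probe* of $(k,c)$ uses one oracle call to minimize $\alpha_\xi+\ell_{k,c}(g_\xi)$ over all items.

By concavity, $\ell_{k,c}\ge U+S(k,\cdot)$ on all of $\mathbb R$. The value of a probe is therefore at least $\min_\xi F(k,\xi)$, with equality if $c$ is the cell of a minimizer. Whenever equality holds, the returned item is itself a minimizer of $F(k,\cdot)$.

We proceed recursively. A call receives an interval of indices and a range $[c^-,c^+]$ of cells, such that each of these indices has a minimizer whose cell is in the range. The first call receives all indices and all cells. A call probes its middle index $k$ with every cell of its range. This yields a minimizer $\xi^*$ for $k$, whose cell $c^*$ may lie outside the range.

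Let $\xi'$ be a minimizer for an index $k'>k$. If $g_{\xi'}>g_{\xi^*}$, then (14) gives

$$F(k',\xi^*)-F(k',\xi')\le F(k,\xi^*)-F(k,\xi')\le0,$$

so $\xi^*$ is also a minimizer for $k'$. Hence every index $k'>k$ of the call has a minimizer whose cell lies in $[\min\{c^-,c^*\},\min\{c^+,c^*\}]$. Symmetrically, every index $k'<k$ of the call has a minimizer whose cell lies in $[\max\{c^-,c^*\},\max\{c^+,c^*\}]$. We recurse on the two sides with these ranges.

The widths of the two new ranges add up to $c^+-c^-$. Each level of the recursion has at most $L+1$ calls, and so it makes $O(L)$ probes. There are $O(\log T)$ levels, which proves the result. □
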